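# Region of attraction of weakly interacting, fully connected clusters in adaptive Kuramoto networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability results for multi-cluster formations in adaptive Kuramoto networks have so far been local. This paper determines the size of the region of attraction in two settings, both with equal natural frequencies inside each cluster. The first is an all-to-all network with a sinusoidal learning rule and plasticity that is constant on each pair of clusters. If adaptation is fast relative to the coupling, and the clusters are weakly coupled or detuned, the sign of one cosine decides whether almost every or almost no solution synchronizes the clusters modulo $\pi$. For fixed cluster proportions, the admissible total plasticity per node does not depend on the network size. The second setting is the Hebbian rule with arbitrary intra-cluster plasticity, complete clusters and any equitable inter-cluster topology. There, almost every solution synchronizes the clusters modulo $\pi$ when their interaction is below a network-dependent threshold. In both settings, when the clusters form, the in-phase formation of $m$ clusters on $N$ nodes attracts exactly the fraction $2^{m-N}$ of symmetrically distributed initial states.

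## 1. Introduction

Phase oscillators with adaptive coupling are a basic model of synaptic plasticity (Seliger et al., 2002; Aoki and Aoyagi, 2009). Such networks are highly multistable (Berner et al., 2019). Local stability of a synchronization pattern therefore says little about whether a network will ever reach it.

Non-local results mainly concern a single synchronized group. Ha et al. (2016) give conditions on the initial state, and Gushchin et al. (2016) use a gradient structure. For identical oscillators with a sinusoidal rule, Yoon and Kuehn (2026) describe explicit subsets of the basins, in which the phases lie in short arcs and the weights already have the right signs.

For clusters with different frequencies, local stability under static coupling is studied by Menara et al. (2020) and Kato and Ishii (2022). For adaptive coupling, Feketa et al. (2021a) construct the invariant torus that carries a formation. Feketa et al. (2021b) prove its local stability for sufficiently small inter-cluster plasticity. They leave open how large the plasticity may be and how large the region of attraction is.

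The present paper addresses these questions for fully connected clusters.

- Theorem 1 treats all-to-all networks with cluster-wise constant plasticity, a sinusoidal rule and an arbitrary phase lag. Under a smallness condition that is uniform in the network size, the local stability condition is also necessary and sufficient for almost every solution to form the clusters modulo $\pi$.
- Theorem 2 treats the Hebbian rule with weakly interacting clusters. It allows any equitable inter-cluster topology and any intra-cluster plasticity, but its threshold depends on the network.

Drifting clusters have no bounded energy function, and the states from which solutions must escape form continua. In addition, an error made at each node may add up to an error of order $N$.

The proof of Theorem 1 overcomes this with a density in the sense of Rantzer (2001). The density is built from the product of phase gaps used by Watanabe and Strogatz (1994). Errors are summed over disjoint arcs, as in the distortion estimates of one-dimensional dynamics (de Melo and van Strien, 1993). For one population with static coupling, Kudeyt et al. (2023) compute densities by sum-of-squares programming, and Polyanskiy et al. (2025) obtain a size-independent criterion for gradient systems by a different summation over gaps. Theorem 2 is related to the robustness result of Angeli and Praly (2011) for isolated unstable equilibria. Non-isolated ones are handled here by a volume count in the style of Bowen and Ruelle (1975).

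Section 2 introduces the model and the problem. Section 3 contains the results and their proofs. Examples and a short discussion follow in Sections 4 and 5.

**Notation.** $\mathcal T_n$ is the $n$-dimensional torus, and $s=\overline{1,m}$ means $s=1,\dots,m$. "Null" and "almost every" refer to Lebesgue measure. The Kronecker symbol is $\delta_{ij}$ and the imaginary unit is $\mathrm i$.

## 2. Preliminaries and Problem Statement

Consider a directed graph with adjacency entries $a_{ij}\in\{0,1\}$ and the network

$$
\begin{aligned}
\dot\theta_i&=w_i+\sum_{j=1}^N a_{ij}k_{ij}\sin(\theta_j-\theta_i-\alpha),\\
\dot k_{ij}&=-\gamma k_{ij}+\mu_{ij}\cos(\theta_j-\theta_i-\beta),\qquad i,j=\overline{1,N},
\end{aligned}\tag{1}
$$

where $\gamma,\mu_{ij}>0$. Put $\chi=\alpha+\beta$. The Hebbian case is $\alpha=\beta=0$. Self-loops are allowed, and for $\alpha=0$ they do not affect the phases.

Let $\mathcal P_1,\dots,\mathcal P_m$, $1\le m<N$, be a partition of the nodes into clusters, with sizes $n_s$ and induced subgraphs $\mathcal G_s$. System (1) is denoted by $\Sigma(\tilde\mu,\mu)$ if $\mu_{ij}=\tilde\mu$ inside clusters and $\mu_{ij}=\mu$ between them. Two conditions are taken from Feketa et al. (2021a,b):

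- **(A1)** $w_i=\bar w_s$ for all $i\in\mathcal P_s$, $s=\overline{1,m}$.
- **(A2)** For $r\ne s$, the sum $\sum_{j\in\mathcal P_r}a_{ij}$ is the same for all $i\in\mathcal P_s$.

For $\alpha=0$ and small $\mu$, those papers obtain an invariant torus on which the phases in each cluster coincide. If the clusters are complete graphs, their local stability condition reads $\cos\beta>0$.

Let $\mathcal R$ be the *region of attraction* of the formation, that is, the set of initial states for which all intra-cluster phase differences tend to $0$ in $\mathcal T_1$.

A symmetry limits the size of $\mathcal R$. System (1) is unchanged if one phase $\theta_i$ is shifted by $\pi$ and all $k_{ij},k_{ji}$ with $j\neq i$ change sign. Compositions of these maps are called *flips*. Accordingly, put

$$
D_s(\theta)=\max_{i,j\in\mathcal P_s}|\sin(\theta_j-\theta_i)|,
$$

and say that a solution *forms* $\mathcal P_s$ if $D_s(\theta(t))\to0$.

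Suppose that the initial state has a flip-invariant distribution and that all clusters form with probability one. The phase differences to one reference node per cluster then converge to a point of $\{0,\pi\}^{N-m}$. Flips permute these points transitively, so

$$
\operatorname{Prob}(\mathcal R)=2^{m-N}.\tag{2}
$$

The problem is thus to find conditions under which almost every solution forms all clusters.

## 3. Almost global stability of multi-cluster formations

### 3.1 All-to-all networks

Assume the following.

- **(B1)** There are $\bar\mu_{sr}\ge0$ such that $a_{ij}\mu_{ij}=\bar\mu_{sr}$ for all $i\in\mathcal P_s$ and $j\in\mathcal P_r$, including $i=j$.

Each block of the adjacency matrix is thus complete or empty. For $\alpha=0$ the requirement on the diagonal is immaterial. Define

$$
B_{sr}=\frac{n_r\bar\mu_{sr}}{\gamma},\qquad
K=\sum_r\max_sB_{sr},\qquad
I_s=\sum_{r\ne s}B_{sr}\min\Big\{1,\frac{K}{|\bar w_r-\bar w_s|}\Big\},
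$$

where the minimum is $1$ if $\bar w_r=\bar w_s$.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let (A1) and (B1) hold, and suppose that*

- **(B2)** *for every $s$ with $n_s\ge2$,*
$$
B_{ss}|\cos\chi|>C_0\Big(\frac{mK^2}{\gamma}+\sum_{r=1}^mI_r\Big).
$$

*(a) If $\cos\chi>0$, then (1) has a locally exponentially stable invariant $m$-torus $\mathcal M$ on which the phases in each cluster coincide. Almost every solution converges exponentially to one of the $2^{N-m}$ images of $\mathcal M$ under flips.*

*(b) If $\cos\chi<0$, then almost every solution forms none of the clusters with $n_s\ge2$.*

*Both statements remain true if the initial weights are fixed, with $|k_{ij}(0)|\le\mu_{ij}/\gamma$, and "almost every" refers to the initial phases.*

In case (a), formula (2) therefore holds for every flip-invariant distribution with a density. It also holds for zero initial weights and independent uniform phases.

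**Remark 1.** The terms in (B2) have the following meaning.

- $B_{ss}\cos\chi$ is the local contraction rate of an isolated cluster.
- $mK^2/\gamma$ bounds the effect of the memory in the weights.
- $I_r$ is the input to $\mathcal P_r$ from the other clusters, discounted by the detuning. No non-resonance condition is needed.

Rescaling time divides $B_{sr}$, $K$, $I_s$ and $K^2/\gamma$ by the same number, so the proofs assume $\gamma=1$. Put $\kappa_{ij}=k_{ij}/\mu_{ij}$ and $b_{ij}=a_{ij}\mu_{ij}$. Then

$$
\dot\theta_i=w_i+\sum_jb_{ij}\kappa_{ij}\sin(\theta_j-\theta_i-\alpha),\qquad
\dot\kappa_{ij}=-\kappa_{ij}+\cos(\theta_j-\theta_i-\beta).\tag{3}
$$

The numbers $p_j=K^{-1}\max_ib_{ij}$ sum to $1$, and $b_{ij}\le Kp_j$. Since $B_{ss}\le K$, condition (B2) gives $K<1/C_0$. Lemmas 1–3 assume only (A1), (B1) and that $K$ is below a small absolute constant.

In this subsection $|\cdot|$ is the maximum norm, and $\|\cdot\|$ is the supremum over the torus of the induced multilinear norm. The constants $C$ and those in $O(\cdot)$ are absolute. Let

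$$
h_{sr}(\psi)=\sin(\psi-\alpha)\int_0^\infty e^{-\tau}\cos\big(\psi-\beta-(\bar w_r-\bar w_s)\tau\big)\,d\tau .
$$

Each $h_{sr}$ is a combination of $1$, $\cos2\psi$ and $\sin2\psi$ with bounded coefficients, and $h_{ss}'(\psi)=\cos(2\psi-\chi)$.

The first two lemmas are a slow-manifold reduction (Fenichel, 1971; see Kuehn et al., 2026, for adaptive networks). They are proved here because the estimates must be uniform in $N$ and in the frequencies.

**Lemma 1.** *System (3) has an invariant, flip-invariant $C^2$ graph $\kappa=u(\theta)$, $\theta\in\mathcal T_N$. On it, $\dot\theta=F(\theta)$, where*

$$
\|u\|\le1,\qquad \|D^lu\|\le C,\qquad \|D^l(F-w)\|\le CK,\qquad l=0,1,2.
$$

*For $i\in\mathcal P_s$ one has $F_i(\theta)=f_s(\theta_i,\theta)$, where $f_s$ is $\pi$-periodic in every argument and*

$$
f_s(\xi,\theta)=\bar w_s+\sum_r\frac{B_{sr}}{n_r}\sum_{j\in\mathcal P_r}h_{sr}(\theta_j-\xi)+R_s(\xi,\theta),\tag{4}
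$$

$$
|\partial_\xi R_s|+|\partial_\xi^2R_s|\le CK^2,\qquad |\partial_{\theta_j}R_s|\le CK^2p_j.\tag{5}
$$

*Proof.* Add one probe node for each cluster. It has the frequency and the incoming coefficients $b_{ij}$ of that cluster. It has no outgoing links, so $b_{ij}=p_j=0$ when $j$ is a probe.

On the enlarged torus consider $C^3$ fields $F=w+V$ with

$$
\|D^lV\|\le MK\quad(l=\overline{0,3}),\qquad |\partial_jV_i|\le MK(\delta_{ij}+p_j).\tag{6}
$$

The absolute constant $M$ is chosen below, and the constants $C$ do not depend on it until then. Write the flow of $F$ as $\Phi_{-\tau}(\theta)=\theta-w\tau+Y$ and put $x=MK\tau$. Gronwall's inequality, applied to the variational equations, gives

$$
\|D^lY\|\le Cxe^{Cx}\quad(l=\overline{0,3}),\qquad |\partial_jY_i|\le xe^{2x}(\delta_{ij}+p_j).
$$

For the second bound, let $J=\mathbf 1p^\top$, so that $J^2=J$. Then $DY$ is dominated entrywise by

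$$
e^{x(\mathrm{Id}+J)}-\mathrm{Id}=(e^x-1)(\mathrm{Id}+e^xJ).
$$

Define

$$
u^F_{ij}(\theta)=\int_0^\infty e^{-\tau}\cos\big(\Phi_{-\tau}(\theta)_j-\Phi_{-\tau}(\theta)_i-\beta\big)\,d\tau,
$$

$$
(\mathcal AF)_i=w_i+\sum_jb_{ij}u_{ij}^F\sin(\theta_j-\theta_i-\alpha).
$$

Let $u^w$ correspond to the constant field $w$. If $MK$ is small, the bounds on $Y$ yield

$$
\|D^l(u^F-u^w)\|\le CMK\quad(l=\overline{0,3}),\qquad
|\partial_q(u_{ij}^F-u_{ij}^w)|\le CMK(\delta_{iq}+\delta_{jq}+p_q).
$$

Since $b_{ij}\le Kp_j$, the difference $R=\mathcal AF-\mathcal Aw$ satisfies

$$
\|D^lR\|\le CMK^2\quad(l=\overline{0,3}),\qquad |\partial_qR_i|\le CMK^2(\delta_{iq}+p_q).\tag{7}
$$

Choose $M$ so that $\mathcal Aw$ satisfies (6) with $M/2$ in place of $M$. For small $K$, the map $\mathcal A$ then preserves (6). The flows of two such fields differ at time $-\tau$ by at most $\tau e^{MK\tau}\|F-\tilde F\|$. Hence

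$$
\|\mathcal AF-\mathcal A\tilde F\|\le CK\|F-\tilde F\|.
$$

The iterates $\mathcal A^nw$ therefore converge uniformly. They are bounded in $C^3$, so they converge in $C^2$ to a fixed point $F$. The same applies to the corresponding functions $u^F$. Along the flow of $F$, the function $u=u^F$ solves the second equation in (3). Its graph is thus invariant.

By (6), no component of $F$ depends on a probe other than itself. Define $f_s$ as the component of the $s$-th probe. Then (4) and (5) follow from (7).

Two further properties hold for the field $w$ and are preserved by $\mathcal A$, so they hold for $F$.

- *The probe of $\mathcal P_s$ and a node $i\in\mathcal P_s$ have equal velocities whenever their phases agree.* If this holds for a field, equality of the two phases is invariant under its flow. The two rows of $u^F$ then agree, and so do the two rows of $b$.
- *The field is $\pi$-periodic in each phase.* In that case $u_{ij}^F$ and $\sin(\theta_j-\theta_i-\alpha)$ change sign together under flips.

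This proves the remaining assertions. $\square$

From now on $\Phi_t$ is the flow of $F$ on $\mathcal T_N$, and $z=\kappa-u(\theta)$.

**Lemma 2.** *There is a $C^1$ submersion $\Theta$ from the state space of (3) onto $\mathcal T_N$ such that every solution satisfies*

$$
|z(t)|+\big|\theta(t)-\Phi_t\big(\Theta(\theta(0),\kappa(0))\big)\big|\le C|z(0)|e^{-t/2},\qquad t\ge0.\tag{8}
$$

*For fixed $\kappa$ with $|\kappa|\le1$, the map $\Theta(\cdot,\kappa)$ is a local diffeomorphism.*

*Proof.* Let $(L(\theta)z)_i=\sum_jb_{ij}z_{ij}\sin(\theta_j-\theta_i-\alpha)$. Invariance of the graph gives

$$
\dot\theta=F+Lz,\qquad \dot z=-z-(Du)Lz.
$$

Let $\epsilon=CK\le1/20$ bound $DF$, $L$, $(Du)L$ and their first derivatives. Then $|z(t)|\le|z(0)|e^{-(1-\epsilon)t}$.

Let $X$ and $Z$ be the norms of the $\theta$- and $z$-components of a solution of the variational equation. They satisfy

$$
\dot X\le\epsilon(1+|z|)X+\epsilon Z,\qquad \dot Z\le-(1-\epsilon)Z+\epsilon|z|X.
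$$

Put $Q=e^{-\epsilon t}X+e^{t/2}Z$ and $a=\epsilon(1+2|z(0)|)$. It follows that $\dot Q\le ae^{-t/4}Q$, so $Q\le e^{4a}Q(0)$.

On the covering space define $\Theta_t=\Phi_{-t}(\theta(t))$. Then

$$
\dot\Theta_t=D\Phi_{-t}\,Lz,\qquad \|D\Phi_{\pm t}\|\le e^{\epsilon t},\qquad \|D^2\Phi_{-t}\|\le e^{2\epsilon t}.
$$

Thus $|\dot\Theta_t|\le\epsilon|z(0)|e^{-(1-2\epsilon)t}$. The variation of $\dot\Theta_t$ with respect to the initial state is at most $ae^{-t/4}Q$. Hence $\Theta_t$ converges to a map $\Theta$, in $C^1$ on compact sets. Applying $\Phi_t$ to $\Theta_t$ and $\Theta$ gives (8).

On the graph, $\Theta(\theta,u(\theta))=\theta$, so $\Theta$ is a submersion near the graph. If $\Psi_t$ denotes the flow of (3), then $\Theta=\Phi_{-t}\circ\Theta\circ\Psi_t$. Every solution approaches the graph, so $\Theta$ is a submersion everywhere.

Finally, $|\kappa(0)|\le1$ implies $|z(0)|\le2$. The same estimates then give $\|\partial_\theta\Theta-\mathrm{Id}\|\le CK<1$. $\square$

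Preimages of null sets under $C^1$ submersions are null. Both versions of "almost every" in Theorem 1 therefore reduce to statements about $\Phi_t$.

For $i\in\mathcal P_s$ put $\ell_i=\partial_\xi f_s(\theta_i,\theta)$. Note that $|\ell_i|\le CK$.

**Lemma 3.** *Along solutions of $\dot\theta=F(\theta)$, for $i,j\in\mathcal P_s$ with $\sin(\theta_j-\theta_i)\ne0$,*

$$
\frac d{dt}\log|\sin(\theta_j-\theta_i)|=\frac{\ell_i+\ell_j}2+O\big(K^2|\sin(\theta_j-\theta_i)|\big).\tag{9}
$$

*For every $i\in\mathcal P_s$,*

$$
\ell_i=-\frac{B_{ss}}{n_s}\sum_{j\in\mathcal P_s}\cos(2\theta_j-2\theta_i-\chi)+\omega_i,\qquad
\Big|\int_0^t\omega_i\,d\tau\Big|\le C+C(K^2+I_s)t.\tag{10}
$$

*Moreover,*

$$
\operatorname{div}F=\sum_i\ell_i+\cos\chi\sum_sB_{ss}+O(K^2).\tag{11}
$$

*Proof.* For a $\pi$-periodic function $f$ consider

$$
\cot(y-x)\big(f(y)-f(x)\big)-\tfrac12\big(f'(x)+f'(y)\big).
$$

This expression vanishes for $f(\xi)=1$ and $f(\xi)=e^{\pm2\mathrm i\xi}$. For general $f$, choose representatives with $|y-x|\le\pi/2$. Taylor's formula bounds the expression by $C(\|f'\|+\|f''\|)|\sin(y-x)|$. Only $R_s$ contributes in (4), and (9) follows from (5).

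By (4),

$$
\omega_i=-\sum_{r\ne s}\frac{B_{sr}}{n_r}\sum_{j\in\mathcal P_r}h_{sr}'(\theta_j-\theta_i)+O(K^2).
$$

Let $\psi=\theta_j-\theta_i$ and $\Omega=\bar w_r-\bar w_s$. Since $\dot\psi=\Omega+O(K)$,

$$
\Omega\, h_{sr}'(\psi)=\frac d{dt}h_{sr}(\psi)+O(K).
$$

If $|\Omega|>K$, the integral of $h'_{sr}(\psi)$ over $[0,t]$ is therefore at most $C(1+Kt)/|\Omega|$ in modulus. Otherwise use the bound $Ct$. Summation, with $\sum_rB_{sr}\le K$, gives (10).

Finally, $\partial_iF_i=\ell_i+(B_{ss}/n_s)h_{ss}'(0)+O(K^2p_i)$. Summing over $i$ gives (11). $\square$

The central estimate is the following. It does not assume (B2).

**Proposition 1.** *Let (A1) and (B1) hold. Let $S$ be a nonempty set of indices $s$ with $n_s\ge2$, and suppose that*

$$
\lambda:=\cos\chi\sum_{s\in S}B_{ss}-C_0\Big(\frac{mK^2}\gamma+\sum_{r\notin S}I_r\Big)>0.
$$

*Then $\prod_{s\in S}D_s(\theta(t))\le c\,e^{-\lambda t}$ for almost every solution, in both senses of Theorem 1. The constant $c$ depends on the solution.*

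*Proof.* The assumption gives $\cos\chi>0$. Since $\sum_sB_{ss}\le K$, it also gives $K<1/C_0$ and $\lambda<1/2$. By Lemma 2 it suffices to consider $\Phi_t$. Put $D_S=\prod_{s\in S}D_s$.

*Step 1: the density.* All phases of one cluster solve the same $\pi$-periodic scalar equation $\dot\xi=f_r(\xi,\theta(t))$. The set where the phases of each cluster are distinct modulo $\pi$ is therefore invariant, and their cyclic order is preserved. This set has full measure.

For $n_r\ge2$, let $y_1,\dots,y_{n_r}$ be the gaps between consecutive phases of $\mathcal P_r$ on $\mathbb R/\pi\mathbb Z$. Put $\Pi_r=\prod_l\sin y_l$. The gaps sum to $\pi$, so summing (9) over consecutive pairs gives

$$
\frac d{dt}\log\Pi_r=\sum_{i\in\mathcal P_r}\ell_i+O(K^2).\tag{12}
$$

The error does not grow with $n_r$. Define

$$
\rho=\prod_{r:\,n_r\ge2}\Pi_r^{\,\nu_r/n_r-1},\qquad
\nu_r=\begin{cases}K,&r\in S,\\ 1+K,&r\notin S,\ n_r\ge2,\\ 1,&n_r=1.\end{cases}
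$$

All exponents in this product lie in $(-1,0)$, so $\rho\ge1$.

*Step 2: $D_S\rho$ is integrable.* The integral factorizes over the clusters. Fix a cluster with $n=n_r\ge2$ and write $\nu=\nu_r$. Use one phase and the gaps as coordinates. By symmetry, assume that $y_n$ is the largest gap, and put $Y=y_1+\dots+y_{n-1}$.

Then $\sin y_l\ge2y_l/\pi$ for $l<n$. Since $Y\le\pi-\pi/n$, also $\sin y_n=\sin Y\ge c_nY$ for some $c_n>0$. Up to a constant, the factor of $\rho$ is thus bounded by

$$
(Yy_1\cdots y_{n-1})^{\nu/n-1}.
$$

Integration at fixed $Y$ is a convergent Dirichlet integral and gives a constant times $Y^{\nu-2}$. For $r\notin S$ this is $Y^{K-1}$. For $r\in S$, the additional factor $D_r\le Y$ gives $Y^{K-1}$ as well. This function is integrable on $(0,\pi)$.

*Step 3: the flow expands the measure $\rho\,d\theta$.* Let $\bar\ell_r$, $\bar\omega_r$ and $Z_r$ be the averages of $\ell_i$, $\omega_i$ and $e^{2\mathrm i\theta_i}$ over $\mathcal P_r$. By (11) and (12),

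$$
\frac d{dt}\log\rho+\operatorname{div}F=\sum_r\nu_r\bar\ell_r+\cos\chi\sum_rB_{rr}+O(mK^2).
$$

By (10), $\bar\ell_r=-B_{rr}|Z_r|^2\cos\chi+\bar\omega_r$. Also $K|\bar\ell_r|\le CK^2$. The right-hand side therefore equals

$$
\cos\chi\sum_{s\in S}B_{ss}+\sum_{r\notin S}\Big[B_{rr}\big(1-|Z_r|^2\big)\cos\chi+\bar\omega_r\Big]+O(mK^2).
$$

The first term in each bracket is nonnegative. Integrate in time, and use (10) and Liouville's formula. If $C_0$ is large enough, there is $\lambda_1>\lambda$ such that

$$
\rho(\Phi_t\theta)\det D\Phi_t(\theta)\ge e^{\lambda_1t-Cm}\rho(\theta).
$$

*Step 4: conclusion.* Since $\rho\ge1$, a change of variables gives

$$
\int D_S(\Phi_t\theta)\,d\theta\le e^{Cm-\lambda_1t}\int D_S\,\rho\,d\theta .
$$

Hence $\sum_{t\in\mathbb N}e^{\lambda t}D_S(\Phi_t\theta)$ is integrable, and so finite almost everywhere. By (9), $D_S$ changes by a bounded factor between integer times. $\square$

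*Proof of Theorem 1.* Let

$$
\mathcal M=\{(\theta,u(\theta)):\ \theta\text{ is constant on each cluster}\}.
$$

By Lemma 1, $\mathcal M$ is an invariant $m$-torus. The set where $z=0$ and all $D_s=0$ is the disjoint union of its $2^{N-m}$ images under flips. If $\cos\chi>0$, apply Proposition 1 with $S=\{s\}$ for each $s$ with $n_s\ge2$. Together with (8), this proves the convergence in (a).

Next consider a solution of $\dot\theta=F(\theta)$ with $0<D_s\le K$ on $[0,t]$. Each cosine in (10) equals $\cos\chi+O(K)$. Thus (9), (10) and (B2) give

$$
\Big|\log\frac{D_s(\theta(t))}{D_s(\theta(0))}+tB_{ss}\cos\chi\Big|\le C+\tfrac12tB_{ss}|\cos\chi|.\tag{13}
$$

If $\cos\chi>0$ and $D_s(\theta(0))<Ke^{-C}$, then (13) shows that $D_s$ stays below $K$ and decays exponentially. With (8), this gives local exponential stability of $\mathcal M$.

If $\cos\chi<0$, then (13) shows that a positive $D_s$ cannot stay below $K$ from any time onward. A reduced solution thus forms $\mathcal P_s$ only if $D_s$ vanishes initially. This is a null set, and Lemma 2 gives (b). $\square$

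**Remark 2.** Proposition 1 goes further than (B2) in two ways. For $S=\{s\}$, it places no separate restriction on the input $I_s$. It also does not require the other clusters to form, or even to have internal links. If all $n_s\ge2$ and $S=\{1,\dots,m\}$, no $I_r$ occurs at all. Provided $\lambda>0$, one then has $\min_sD_s\to0$ for almost every solution, whatever the cluster frequencies.

### 3.2 Hebbian networks with equitable inter-cluster topology

Now let $\alpha=\beta=0$ and $m\ge2$, and put $\Delta=\min_{r\ne s}|\bar w_r-\bar w_s|$. For undirected $\mathcal G_s$ define

$$
U_s=-\frac14\sum_{\{i,j\}\text{ edge of }\mathcal G_s}\cos2(\theta_j-\theta_i).
$$

- **(B3)** Each $\mathcal G_s$ is undirected and connected. The Hessian of $U_s$ has a negative eigenvalue at every critical point that is not a global minimum. The number of its positive eigenvalues is constant on each connected component of the critical set.

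**Theorem 2.** *Let a Hebbian network $\Sigma(\tilde\mu,\mu)$ satisfy (A1), (A2) and (B3). There is $\mu_0>0$, depending only on the graph, the partition, $\tilde\mu$ and $\gamma$, such that almost every solution forms all clusters whenever*

$$
\mu<\mu_0\sqrt{\gamma^2+\Delta^2}.
$$

*In particular, (2) then holds for every flip-invariant distribution with a density.*

**Remark 3.** Complete graphs satisfy (B3). For them, $U_s=\text{const}-n_s^2|Z_s|^2/8$, where $Z_s$ is the cluster average of $e^{2\mathrm i\theta_j}$. On $\{Z_s=0\}$ the Hessian is negative semidefinite and nonzero. Its rank may vary there, which (B3) allows. All other critical components are rotation orbits on which $e^{2\mathrm i\theta_j}=\pm Z_s/|Z_s|$. A node with the minus sign gives a negative diagonal entry of the Hessian. Trees also satisfy (B3), because their edge differences are independent coordinates.

*Proof of Theorem 2.* Norms are now Euclidean. Constants may depend on the graph, the partition, $\tilde\mu$ and $\gamma$, but not on $\mu$ or the frequencies. Weights of absent links and self-loops are ignored.

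*Step 1: a perturbed gradient system.* Put $\varepsilon^2=\mu/\sqrt{\gamma^2+\Delta^2}$ and $\vartheta_i=\theta_i-w_it$. On each intra-cluster edge write

$$
k_{ij}=\sqrt{\tilde\mu}\,\sigma_{ij}+\varepsilon\zeta_{ij},\qquad k_{ji}=\sqrt{\tilde\mu}\,\sigma_{ij}-\varepsilon\zeta_{ij}.
$$

Then $\dot\zeta_{ij}=-\gamma\zeta_{ij}$. On each inter-cluster link, with $\psi=\theta_j-\theta_i$ and $\Omega=w_j-w_i$, write

$$
k_{ij}=g(\psi)+\varepsilon\zeta_{ij},\qquad g(\psi)=\mu\,\frac{\gamma\cos\psi+\Omega\sin\psi}{\gamma^2+\Omega^2}.
$$

The function $g$ and its derivatives are bounded by $\varepsilon^2$, and $\Omega g'+\gamma g=\mu\cos\psi$. Hence

$$
\dot\zeta_{ij}=-\gamma\zeta_{ij}-\varepsilon^{-1}g'(\psi)(\dot\vartheta_j-\dot\vartheta_i).
$$

For small $\varepsilon$, every solution $x=(\vartheta,\sigma,\zeta)$ eventually stays in the compact set

$$
\mathcal X=\{|\sigma_{ij}|\le2\sqrt{\tilde\mu}/\gamma,\ |\zeta|\le1\}.
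$$

On $\mathcal X$,

$$
\dot x=-\nabla W(x)+G(t,x),\qquad |G|+|D_xG|\le C\varepsilon,
$$

where

$$
W=\frac\gamma2\sum_{\{i,j\}}\Big(\sigma_{ij}-\frac{\sqrt{\tilde\mu}}\gamma\cos(\vartheta_j-\vartheta_i)\Big)^2+\frac\gamma2|\zeta|^2+\frac{\tilde\mu}\gamma\sum_sU_s(\vartheta).
$$

The critical set of $W$ is real algebraic in $\sigma$, $\zeta$, $\cos\vartheta_i$ and $\sin\vartheta_i$. It therefore has finitely many components, and $W$ is constant on each. The form of $W$ shows that it inherits both Hessian properties in (B3).

*Step 2: localization.* Fix a small $\eta>0$. If $\varepsilon$ is small enough, every solution eventually stays within distance $\eta$ of one critical component.

To see this, let $c_1>0$ bound $|\nabla W|$ from below outside the $\eta/2$-neighborhood of the critical set. Choose $\eta'<\eta/2$ so that, within distance $\eta'$ of each component, $W$ differs from its critical value by less than $c_1\eta/16$. Take $\varepsilon$ so small that $|G|\le|\nabla W|/3$ outside these $\eta'$-neighborhoods. There,

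$$
\dot W\le-\tfrac23|\nabla W|^2\le-\tfrac12|\nabla W|\,|\dot x|.
$$

Every excursion from the $\eta'$-neighborhoods thus ends in finite time. An excursion that reaches distance $\eta$ from the critical set lowers $W$ by at least $c_1\eta/4$. It ends near a component with a strictly smaller critical value. Only finitely many such excursions can occur.

*Step 3: components of global minima.* Let $\Lambda$ be such a component. After a flip, the phases in each cluster coincide on $\Lambda$. Let $\mathcal S\supset\Lambda$ be the set where

- $\vartheta$ is constant on each cluster;
- $\sigma_{ij}=\sqrt{\tilde\mu}/\gamma$ and $\zeta_{ij}=0$ on intra-cluster edges;
- the inter-cluster $\zeta_{ij}$ depend only on the clusters of $i$ and $j$.

This set is locally affine, and it is invariant by (A1) and (A2). On $\Lambda$, the Hessian of $W$ is positive semidefinite. Its kernel is tangent to $\Lambda$ because each $\mathcal G_s$ is connected.

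Within distance $\eta$ of $\Lambda$, the orthogonal deviation $y$ from $\mathcal S$ therefore satisfies

$$
\frac d{dt}|y|^2\le\big(-c_2+C(\eta+\varepsilon)\big)|y|^2
$$

with $c_2>0$. Solutions that stay near $\Lambda$ form all clusters.

*Step 4: volume of a tube near another component.* Let $\Lambda$ be any other critical component. By (B3) and compactness, there is $c>0$ such that on $\Lambda$ the negative eigenvalues of $H=-\nabla^2W$ are at most $-c$, and the remaining eigenvalues sum to at least $c$.

Within distance $\eta$ of $\Lambda$, the matrix $H$ thus splits into two spectral parts with

$$
H_-\le-\tfrac34c,\qquad H_+\ge-\tfrac14c,\qquad \operatorname{tr}H_+\ge\tfrac34c.
$$

The orthogonal projector $P$ onto the upper part is smooth there. Solutions in this neighborhood have speed at most $v=C(\eta+\varepsilon)$.

Fix $t_0$, and call a solution *trapped* if it stays in this neighborhood for all $t\ge t_0$. Let $\bar x$ be trapped. Along $\bar x$, the equation $\dot E=(\dot PP-P\dot P)E$ has an orthogonal solution for which $E^\top PE$ is constant and $|\dot E|\le Cv$. In the coordinates $(p,q)=E^\top(x-\bar x)$, the Jacobian of the system on a small ball of radius $\delta$ is

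$$
\operatorname{diag}(H_+,H_-)+O(\delta+v).
$$

For small $\delta$ and $v$, the cone $|q|\le|p|$ is forward invariant, both for differences of solutions in the ball and for tangent vectors. Indeed, $|p|^2-|q|^2$ is strictly increasing at nonzero points of its boundary.

Consider the solutions that start on a slice $q(t_0)=\text{const}$ and remain in the ball until $t_0+T$. By cone invariance and uniqueness of solutions, the map $p(t_0)\mapsto p(t_0+T)$ is injective on this set. The evolved tangent spaces of the slice are graphs of slope at most $1$. The logarithm of the Jacobian determinant of this map therefore grows at the rate

$$
\operatorname{tr}H_++O(\delta+v)\ge c/2.
$$

The image is bounded. By Fubini's theorem, the states at time $t_0$ whose solutions stay within $\delta$ of $\bar x$ until $t_0+T$ have volume at most $Ce^{-cT/2}$.

*Step 5: counting tubes.* Fix such a $\delta$. Partition $\mathcal X$ by a regular grid whose cells have diameter at most $\delta/3$ and sides comparable to $\delta$. Record the cell of a trapped solution at the times $t_0+l\tau$, $l=0,1,\dots$, where $\tau=\delta/(3v)$.

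Each cell has at most $M_1$ possible successors, with $M_1$ independent of $v$. Two trapped solutions with the same record up to $t_0+T$ stay within $\delta$ of each other until then. The trapped states therefore have volume at most

$$
C_\delta\,M_1^{T/\tau}e^{-cT/2}\qquad\text{for every }T>0.
$$

Choose $\eta$, and then $\varepsilon$, so small that $\tau^{-1}\log M_1<c/2$ and Steps 2 and 3 apply. The trapped states then form a null set.

Pull these sets back to time $0$, and take the union over $t_0\in\mathbb N$ and over the non-minimal components. Outside this null set, Steps 2 and 3 show that all clusters form. $\square$

## 4. Examples

**Example 1 (fully connected network).** Consider $\Sigma(\tilde\mu,\mu)$ with all $a_{ij}=1$, $m\ge2$ and $\mu\le\tilde\mu$, and assume (A1). Then $K=N\tilde\mu/\gamma$. Condition (B2) holds if

$$
\frac{N\tilde\mu}{\gamma^2}+\min\Big\{\frac\mu{\tilde\mu},\frac{N\mu}{\gamma\Delta}\Big\}<\frac{|\cos\chi|}{C_0m}\cdot\frac{n_s}N
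\qquad\text{whenever }n_s\ge2.\tag{14}
$$

For fixed cluster proportions and distinct frequencies, (14) allows $\mu$ of order $1/N$. The existence condition (A3) of Feketa et al. (2021b) requires order $1/N^2$ in this case.

Condition (14) also allows $\tilde\mu=\mu$. The partition is then not built into the links at all. For $\cos\chi>0$, the network sorts its nodes by natural frequency from almost every initial state.

The first example of Feketa et al. (2021b) is Hebbian, with $N=5$ and $m=2$. For all sufficiently small $\tilde\mu=\mu$, zero initial weights and uniform random phases, its in-phase formation is reached with probability exactly $1/8$.

**Example 2 (the scale $N\mu\sim\gamma^2$ is sharp).** Take one fully connected cluster with $N\ge3$, uniform plasticity $\mu$, $\alpha=0$ and $\beta=\pi/3$. Here $K=N\mu/\gamma$. By Theorem 1, almost every solution forms the cluster if $N\mu<\gamma^2/(2C_0)$. This fails for $N\mu\ge22\gamma^2$, although $\cos\beta>0$.

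The obstruction is a splay state of the kind studied by Berner et al. (2019). In a suitable rotating frame, all states with

$$
\sum_je^{2\mathrm i\theta_j}=0,\qquad k_{ij}=\frac\mu\gamma\cos(\theta_j-\theta_i-\beta)
$$

are equilibria. Near $\theta_j=\pi j/N$ they form a manifold of dimension $N-2$.

At this point, the linearization closes in the variables $\delta\theta_i$ and $\sum_j\delta k_{ij}\sin(\theta_j-\theta_i)$, and it is circulant. The remaining eigenvalues equal $-\gamma$. The constant mode has eigenvalues $0$ and $-\gamma$. The mode $e^{2\mathrm il\theta_j}$, $l\not\equiv0\pmod N$, has characteristic polynomial

$$
\lambda^2+\Big(\gamma+\frac K4-\frac{Ke_l}4\Big)\lambda-\frac{\gamma Ke_l}2,
$$

where $e_{\pm1}=e^{\pm\mathrm i\pi/3}$ and $e_l=0$ otherwise.

For $e_l=0$ there is one zero root and one negative root. A polynomial $\lambda^2+(a_1+\mathrm ib_1)\lambda+a_2+\mathrm ib_2$ with $a_1>0$ is Hurwitz exactly when $a_1^2a_2+a_1b_1b_2-b_2^2>0$. For $l=\pm1$ this condition becomes

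$$
K^2-20\gamma K-32\gamma^2>0,
$$

which holds for $K\ge22\gamma$.

The zero eigenvalue then has multiplicity $N-2$, equal to the dimension of the manifold of equilibria, and all other eigenvalues have negative real part. Under these two conditions every nearby solution converges to a point of the manifold (Prüss et al., 2009). An open set of solutions therefore never forms the cluster.

## 5. Conclusion

Under the conditions of Theorem 1(a) or Theorem 2, the region of attraction of the formation and its images under flips fill the state space up to a null set. For all-to-all networks, the admissible plasticity is given by an inequality with one absolute constant. Example 2 shows that its dependence on $N\mu/\gamma^2$ cannot be improved in order.

The constant $C_0$ has not been evaluated, and the threshold in Theorem 2 is not claimed to be uniform in $N$. Some restriction on the cluster graphs is unavoidable, since an isolated Hebbian cycle with at least five nodes has a stable twisted state. The region of attraction for general directed cluster graphs remains open.

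## References

Angeli, D., Praly, L. (2011). Stability robustness in the presence of exponentially unstable isolated equilibria. *IEEE Trans. Automat. Control* 56, 1582–1592.

Aoki, T., Aoyagi, T. (2009). Co-evolution of phases and connection strengths in a network of phase oscillators. *Phys. Rev. Lett.* 102, 034101.

Berner, R., Schöll, E., Yanchuk, S. (2019). Multiclusters in networks of adaptively coupled phase oscillators. *SIAM J. Appl. Dyn. Syst.* 18, 2227–2266.

Bowen, R., Ruelle, D. (1975). The ergodic theory of Axiom A flows. *Invent. Math.* 29, 181–202.

de Melo, W., van Strien, S. (1993). *One-Dimensional Dynamics*. Springer.

Feketa, P., Schaum, A., Meurer, T. (2021a). Synchronization and multicluster capabilities of oscillatory networks with adaptive coupling. *IEEE Trans. Automat. Control* 66. arXiv:1912.03922.

Feketa, P., Schaum, A., Meurer, T. (2021b). Stability of cluster formations in adaptive Kuramoto networks. *IFAC-PapersOnLine* 54(9), 14–19. arXiv:2006.00890.

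Fenichel, N. (1971). Persistence and smoothness of invariant manifolds for flows. *Indiana Univ. Math. J.* 21, 193–226.

Gushchin, A., Mallada, E., Tang, A. (2016). Phase-coupled oscillators with plastic coupling: synchronization and stability. *IEEE Trans. Netw. Sci. Eng.* 3, 240–256.

Ha, S.-Y., Noh, S.E., Park, J. (2016). Synchronization of Kuramoto oscillators with adaptive couplings. *SIAM J. Appl. Dyn. Syst.* 15, 162–194.

Kato, R., Ishii, H. (2022). Cluster synchronization of Kuramoto oscillators and the method of averaging. arXiv:2204.02627.

Kudeyt, M., et al. (2023). Certification of almost global phase synchronization of all-to-all coupled phase oscillators. *Chaos Solitons Fractals* 174.

Kuehn, C., Murphy, F., Sulzbach, J.-E. (2026). Compatibility of higher-order slow-manifold reduction and continuum limits in adaptive networks. arXiv:2606.12607.

Menara, T., Baggio, G., Bassett, D.S., Pasqualetti, F. (2020). Stability conditions for cluster synchronization in networks of heterogeneous Kuramoto oscillators. *IEEE Trans. Control Netw. Syst.* 7, 302–314.

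Polyanskiy, Y., Rigollet, P., Yao, A. (2025). Synchronization of mean-field models on the circle. arXiv:2507.22857.

Prüss, J., Simonett, G., Zacher, R. (2009). On convergence of solutions to equilibria for quasilinear parabolic problems. *J. Differential Equations* 246, 3902–3931.

Rantzer, A. (2001). A dual to Lyapunov's stability theorem. *Systems Control Lett.* 42, 161–168.

Seliger, P., Young, S.C., Tsimring, L.S. (2002). Plasticity and learning in a network of coupled phase oscillators. *Phys. Rev. E* 65, 041906.

Watanabe, S., Strogatz, S.H. (1994). Constants of motion for superconducting Josephson arrays. *Physica D* 74, 197–253.

Yoon, J., Kuehn, C. (2026). Stability of phase-locked states in signed Kuramoto networks: structure versus adaptation. arXiv:2602.11981.
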